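\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hspace{\stretch{1}}$\square$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\title{Poisson versus Diffusion in the Optimal Control of Quantum Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitored quantum system obeys a jump equation or a diffusive equation, according to the detector. We let the controller choose the detector, for a $d$-level system with one perfectly monitored channel and a finite horizon. For Hamiltonians affine in the control and costs convex in it, the optimal cost of repeated measurements converges to that of photon counting with adjustable local oscillators. We then prove that the best adaptive diffusive scheme is strictly worse in three situations. The first is every finite decision problem without Hamiltonian control, unless measuring is useless. This includes the discrimination of any finite family of coherent states. The second is bounded scalar Hamiltonian feedback with a linear cost, under explicit conditions that almost all data satisfy. The third is a generic polynomial terminal cost of degree at least $d^2+2$, for an invertible initial state, unless the coupling operator is diagonalizable with collinear eigenvalues.
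\end{abstract}

\section*{Introduction}

Consider a small quantum system with Lindblad generator $L$, coupled to a field through an operator $C$. When the field is observed, the conditional state follows one of two kinds of stochastic equation.
\begin{enumerate}
\item Homodyne detection with phase $\zeta$, $|\zeta|=1$, gives the \textit{diffusive equation}
\begin{equation}\label{DIF}
d\rho_t=L(\rho_t)dt+\Theta_\zeta(\rho_t)dW_t,\qquad
\Theta_\zeta(\rho)=\zeta C\rho+\bar\zeta\rho C^\star-\Tr[\zeta C\rho+\bar\zeta\rho C^\star]\rho .
\end{equation}
\item Counting photons after adding a local oscillator of amplitude $\beta$ gives the \textit{jump equation}
\begin{equation}\label{POIS}
d\rho_t=L(\rho_{t-})dt+\Big[\frac{\mathcal J(\rho_{t-})}{\Tr[\mathcal J(\rho_{t-})]}-\rho_{t-}\Big]\big(dN_t-\Tr[\mathcal J(\rho_{t-})]dt\big),
\end{equation}
where $\mathcal J(\rho)=(C+\beta)\rho(C+\beta)^\star$ and $N$ has intensity $\Tr[\mathcal J(\rho_{t-})]$.
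\end{enumerate}

Pellegrini \cite{Pel} obtained controlled versions of both equations, with $\beta=0$, from the repeated interactions of Attal and Pautrat \cite{AP}. A diagonal observable of the probes leads to jumps and a non-diagonal one to a diffusion. He then posed an optimal control problem for each limit. But the observable is chosen by the experimenter, just as the control is. Which limit should an optimal controller use?

Optimality results for quantum feedback have mostly been obtained inside the diffusive class, see for instance \cite{WD,WB}. Holtorf et al.\ \cite{Hol} certify numerically that homodyne detection beats counting with $\beta=0$ in an example. With a free $\beta$ counting cannot lose, since (\ref{DIF}) is the limit of (\ref{POIS}) as $|\beta|\to\infty$ \cite{WM}. The real question is whether it wins.

Answers are known for particular signals in optical communication. For two coherent states, Dolinar's counting receiver \cite{Dol} attains the quantum bound, and Gaussian receivers do not \cite{TS}. Adaptive counting can also implement binary projective measurements \cite{TSL}. For some larger alphabets, counting receivers beat heterodyne detection \cite{Bon,Bec}, and they attain the optimal error exponent at high power \cite{NGT}. These comparisons rest on computable error probabilities. For a general monitored system neither optimal cost is known.

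The aim of this article is to compare the two optimal costs without computing them. Let $V^P$ be the optimal cost for adaptive counting, and $V^D$ the optimal cost over all adaptive diffusive schemes. Throughout, the system has finite dimension $d\geq2$, there is one perfectly monitored channel, and the horizon is finite. The control ranges over a compact convex set, the Hamiltonian is affine in it, and the costs are continuous and convex in it. We first show that $V^P$ is the limit of the optimal cost of repeated measurements, when any rank-one measurement may be made on each probe (Theorem \ref{limit}). Our main results state that
$$V^P<V^D$$
for every horizon in the following cases.
\begin{enumerate}
\item There is no Hamiltonian control, one of finitely many decisions is taken at the end, and measuring is better than not measuring. Nothing else is assumed on the system or on the initial state (Theorem \ref{decision}).
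\item The Hamiltonian is $H_0+uH_1$ with $|u|\leq1$, the cost is linear in the state, and three explicit conditions hold. Almost all data satisfy them, and the initial state is arbitrary (Theorem \ref{feedback}).
\item The terminal cost is a generic polynomial of degree at least $d^2+2$, the initial state is invertible, and $C$ is either non-diagonalizable or has non-collinear eigenvalues (Theorem \ref{smooth}).
\end{enumerate}
In these cases the discrete model loses a fixed amount, as the time step tends to zero, if its observables stay away from the diagonal one (Corollary \ref{gap}).

The first two results come from a contrast between rare events. In a short time $\tau$, a diffusion moves far with probability $e^{-\kappa/\tau}$ at most. A bounded number of clicks can overturn a decision with a probability that is only polynomially small in $\tau$. An optimal diffusion must therefore end on a thin set, and we show that this is impossible. For Theorem \ref{feedback} this last step uses Ax's theorem on exponentials \cite{Ax}. The third result starts from a different observation: if diffusion is optimal, a third derivative of the cost must vanish. This idea appears in Zhong's work on classical information acquisition \cite{Zho}, where the observer may choose the martingale of beliefs freely.

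Section 1 presents the discrete and continuous models. Section 2 proves the convergence of the optimal cost. Section 3 studies strategies near the horizon. Section 4 contains the three strict inequalities and their applications.

\section{Quantum Trajectories with a Controlled Detector}

In this section we add the choice of the measurement to the model of \cite{Pel}.

Let $\mathcal S$ be the set of states on $\CC^d$, and let $|\cdot|$ be the Hilbert--Schmidt norm. The control $u$ belongs to a compact convex subset $U$ of a Euclidean space, and $H(u)$ is self-adjoint and affine in $u$. Put
$$G(u)=-iH(u)-\tfrac12C^\star C,\qquad L_u(\rho)=G(u)\rho+\rho G(u)^\star+C\rho C^\star .$$
The terminal cost $\phi(\rho)$ and the running cost $c(\rho,u)$ are continuous, and $c$ is convex in $u$.

A function $F$ on $\mathcal S$ is always extended to positive matrices by $F(\sigma)=\Tr[\sigma]F(\sigma/\Tr[\sigma])$ and $F(0)=0$. If $F$ is continuous, then for every $\eta>0$ there is $\Lambda$ such that
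\begin{equation}\label{cont}
|F(\psi\psi^\star)-F(\chi\chi^\star)|\leq\eta(|\psi|^2+|\chi|^2)+\Lambda|\psi-\chi|^2
\end{equation}
for all matrices $\psi,\chi$. This is uniform continuity on the set $|\psi|^2+|\chi|^2=1$. It holds for $c$ uniformly in $u$.

\subsection{Repeated Measurements}

Let $h=T/n$. At each step the system meets a probe $\CC^2$ prepared in its ground state. As in \cite{AP,Pel}, the first block column of the unitary interaction satisfies
$$L_{00}(u)=I+hG(u)+o(h),\qquad L_{10}(u)=\sqrt h\,C+o(\sqrt h),$$
uniformly in $u$. A rank-one measurement of the probe is a finite family $(a_i,b_i)\in\CC^2$ with
$$\sum|a_i|^2=\sum|b_i|^2=1,\qquad\sum\bar a_ib_i=0.$$
Outcome $i$ transforms $\rho$ into the non-normalized state $A_i\rho A_i^\star$, where $A_i=a_iL_{00}+b_iL_{10}$. The observables of \cite{Pel} are the families with two elements, and such an observable is diagonal when some $a_i$ vanishes.

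Both $u$ and the measurement may depend on earlier outcomes. The optimal cost is $V_h(T,\rho)=v_0(\rho)$, where
\begin{equation}\label{bell}
v_n=\phi,\qquad v_k(\rho)=\inf_{u,(a_i,b_i)}\Big\{h\,c(\rho,u)+\sum_iv_{k+1}(A_i\rho A_i^\star)\Big\}.
\end{equation}

\begin{df}
A discrete strategy is an adapted sequence $(\xi_k,u_k)$ with values in $\CC\times U$, on a filtered probability space, such that $\E[\xi_{k+1}|\F_k]=0$ and $\E[|\xi_{k+1}|^2|\F_k]=h$. Its cost is
$$\E\Big[h\sum_{k<n}c(\gamma_k\rho\gamma_k^\star,u_k)+\phi(\gamma_n\rho\gamma_n^\star)\Big],$$
where $\gamma_0=I$ and $\gamma_{k+1}=\big(L_{00}(u_k)+h^{-1/2}\xi_{k+1}L_{10}(u_k)\big)\gamma_k$.
\end{df}

The infimum of these costs is $V_h$, and strategies with finitely many values suffice. Indeed, a measurement with all $a_i\neq0$ corresponds to the variable equal to $\sqrt h\,b_i/a_i$ with probability $|a_i|^2$. Such measurements are dense, and the cost of a finite decision tree is continuous in its parameters. Conversely, the conditional mean of $(\xi_{k+1},|\xi_{k+1}|^2,v_{k+1}(\gamma_{k+1}\rho\gamma_{k+1}^\star))$ is a finite convex combination of values of this vector. Backward induction in (\ref{bell}) then shows that no discrete strategy costs less than $V_h$.

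\subsection{Continuous Measurements}

We use the linear form of the filtering equation \cite{BH}, driven by a complex normal martingale as in \cite{ADP}.

\begin{df}
A strategy consists of a filtered probability space, a predictable $U$-valued process $u$, and a c\`adl\`ag complex martingale $Z$ with $Z_0=0$ such that $|Z_t|^2-t$ is a martingale.
\begin{enumerate}
\item It is diffusive if $Z$ is continuous.
\item It is a counting strategy if $Z$ is a compensated sum of jumps, with bounded rate and finitely many possible sizes.
\end{enumerate}
\end{df}

The letter $\E$ always refers to the probability of this definition, which we call the reference probability. Given an initial state $\rho$, put
\begin{equation}\label{lin}
dg_t=G(u_t)g_t\,dt+Cg_{t-}\,dZ_t,\qquad g_0=I,\qquad\sigma_t=g_t\rho g_t^\star .
\end{equation}
By It\^o's formula, $\sigma_t-\int_0^tL_{u_s}(\sigma_s)ds$ is a martingale. In particular $\Tr[\sigma_t]$ is a martingale, and $\E|g_t\psi|^2=|\psi|^2$ for every matrix $\psi$. The physical probability $P$ has density $\Tr[\sigma_T]$, and the quantum trajectory is $\rho_t=\sigma_t/\Tr[\sigma_t]$. By homogeneity, the expected cost under $P$ is
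$$\E\Big[\int_0^Tc(\sigma_t,u_t)dt+\phi(\sigma_T)\Big].$$
We write $V(T,\rho)$, $V^P(T,\rho)$ and $V^D(T,\rho)$ for its infimum over all strategies, counting strategies and diffusive strategies. A strategy is \textit{optimal} if its cost is $V(T,\rho)$.

\medskip
\noindent\textbf{Remark}: If $Z$ is $\zeta$ times a real Brownian motion, Girsanov's theorem gives (\ref{DIF}). Adaptive phases, heterodyne detection and their randomized mixtures are all diffusive strategies. If $Z$ has jumps $z$ at rate $|z|^{-2}$, we get (\ref{POIS}) with $\beta=1/z$. Several sizes $z_i$ with rates $r_i$ describe a beam split among several counters, in the proportions $r_i|z_i|^2$.

\section{Convergence of the Optimal Cost}

We now identify the limit of $V_h$. We then show that uniformly non-diagonal observables cannot do better than $V^D$.

\subsection{The Poisson Limit}

\begin{thm}\label{limit}
For all $T>0$ and $\rho\in\mathcal S$, we have $\lim_{h\to0}V_h(T,\rho)=V(T,\rho)=V^P(T,\rho)$. In particular $V^P\leq V^D$.
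\end{thm}

\begin{pf}
All estimates below are uniform over strategies.

\textit{Step 1: stability.} Fix a discrete strategy, and define $x_0=I$ and $x_{k+1}=(I+hG(u_k)+\xi_{k+1}C)x_k$. Suppose that an adapted sequence $y_k$, with $y_0=I$, satisfies the same recursion up to errors $r_{k+1}$ with
$$\E|r_{k+1}|^2\leq\varepsilon^2h,\qquad\E\big|\E[r_{k+1}|\F_k]\big|^2\leq\varepsilon^2h^2 .$$
Sum the recursion for $y_k-x_k$ and separate the martingale terms. We obtain
$$\E|y_k-x_k|^2\leq O(h)\sum_{j<k}\E|y_j-x_j|^2+O(\varepsilon^2).$$
Gronwall's lemma gives $\max_{k\leq n}\E|y_k-x_k|^2=O(\varepsilon^2)$. This applies to $y_k=\gamma_k$ with $\varepsilon=o(1)$.

\textit{Step 2: sampling.} Given a strategy $(Z,u)$, put
$$\xi_{k+1}=Z_{(k+1)h}-Z_{kh},\qquad\bar u_k=\frac1h\E\Big[\int_{kh}^{(k+1)h}u_s\,ds\Big|\F_{kh}\Big].$$
This is a discrete strategy. For $y_k=g_{kh}$ the error is
$$\int\big(G(u_s)-G(\bar u_k)\big)g_{kh}\,ds+\int G(u_s)(g_s-g_{kh})\,ds+\int C(g_{s-}-g_{kh})\,dZ_s,$$
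with integrals over $(kh,(k+1)h]$. The first and third terms are conditionally centered and $O(h)$ in $L^2$. The second is $O(h^{3/2})$. By Step 1, $\max_k\E|g_{kh}-\gamma_k|^2\to0$. By (\ref{cont}) and Jensen's inequality in $u$, the discrete cost exceeds the continuous one by at most $o(1)$. Hence $\limsup V_h\leq V$.

\textit{Step 3: a Poisson clock.} Take a discrete strategy, and continue it after step $n$ with a constant control and independent increments $\pm\sqrt h$. Let $N$ be an independent Poisson process of rate $1/h$, with jump times $S_k$. Then
$$Z_t=\sum_{k\leq N_t}\xi_k,\qquad u_t=u_{N_{t-}}$$
is a strategy. It is a counting strategy if the $\xi_k$ take finitely many values.

With $\Delta=S_{k+1}-S_k$, the sequence $y_k=g_{S_k}$ satisfies $y_{k+1}=(I+\xi_{k+1}C)e^{\Delta G(u_k)}y_k$. The exponential is a contraction. So, conditionally on $N$, each jump multiplies $\E|g|^2$ by at most $1+h|C|^2$. The error in the recursion of Step 1 is
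$$\big[(\Delta-h)G(u_k)+O(\Delta^2)+\xi_{k+1}C(e^{\Delta G(u_k)}-I)\big]y_k .$$
In $L^2$ it is $O(h)$, and its conditional mean is $O(h^2)$. Hence $\max_{k\leq n}\E|g_{S_k}-\gamma_k|^2\to0$. Since $\Delta$ is independent of the past, we also have
$$\E\int_{S_k}^{S_{k+1}}c(\sigma_t,u_t)dt=h\,\E\,c(\sigma_{S_k},u_k)+o(h).$$
Thus the cost with the random horizon $S_n$ equals the discrete cost up to $o(1)$.

It remains to replace $S_n$ by $T$. Put $Y=\exp(h|C|^2\max(n,N_T))$, which is bounded in $L^2$. Conditioning on $N$ gives
$$\E|g_T-g_{S_n}|^2\leq O(1)\,\E\big[Y\big(|T-S_n|^2+h|N_T-n|\big)\big]\longrightarrow0 .$$
The running cost between the two times is at most $O(1)\E[Y|T-S_n|]$, which also tends to zero. Therefore $V^P\leq\liminf V_h$. Since $V\leq V^P$, the theorem follows.
\end{pf}

\subsection{The Diffusive Limit}

\begin{pr}\label{compact}
Let $(Z^m,u^m)$ be strategies whose jumps are bounded by $\varepsilon_m\to0$. There is a diffusive strategy whose cost is at most the lower limit of their costs. In particular the infimum $V^D$ is attained.
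\end{pr}

\begin{pf}
Pass to a subsequence realizing the lower limit. The predictable brackets of $Z^m$ are uniformly Lipschitz, so the pairs $(Z^m,\int u^mds)$ are tight. Any limit $(Z,\int u\,ds)$ is continuous, and $u$ is $U$-valued because $U$ is convex. The fourth moments of $Z^m$ are bounded. Hence $Z$ and $|Z|^2-t$ are martingales in the filtration of the limit pair.

By the theorem of Kurtz and Protter on stochastic differential equations \cite{KP}, the solutions $g^m$ of (\ref{lin}) converge jointly in law to $g$. Their suprema have bounded fourth moments, since the jumps are bounded. In a Skorohod representation, $\sigma^m\to\sigma$ uniformly and $u^m\to u$ weakly. Convexity of $c$ in $u$ and Fatou's lemma give the result.
\end{pf}

\begin{cor}\label{gap}
Suppose that $V^P(T,\rho)<V^D(T,\rho)$, and fix $R<\infty$. Restrict the discrete model to measurements with $|b_i|\leq R|a_i|$ for all $i$. The lower limit of its optimal cost is then at least $V^D$, and so is strictly larger than $\lim V_h$.
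\end{cor}

\begin{pf}
Here $|\xi_k|\leq R\sqrt h$. Apply Step 3 above, and then Proposition \ref{compact}.
\end{pf}

By Theorem \ref{limit} and Proposition \ref{compact}, \textit{the inequality $V^P<V^D$ holds if and only if no diffusive strategy is optimal}. We shall prove it in this form, and we may use any strategy as a competitor.

\section{Strategies near the Horizon}

This section collects the tools for the main theorems. We write $\tau=T-t$ for the remaining time.

\subsection{Two Inequalities for Diffusive Strategies}

For a diffusive strategy, $g_t$ is invertible and has moments of all orders. So $P$ is equivalent to the reference probability. Under $P$, the trajectory $\rho_t$ is a continuous It\^o process with bounded drift and diffusion coefficients. By the exponential martingale inequality, for each $\eta>0$ there is $\kappa>0$ such that
\begin{equation}\label{LD}
P\Big[\sup_{t\leq s\leq T}|\rho_s-\rho_t|\geq\eta\,\Big|\,\F_t\Big]\leq\kappa^{-1}e^{-\kappa/\tau}.
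\end{equation}
Define the remaining cost by
$$J_t=\frac1{\Tr[\sigma_t]}\E\Big[\int_t^Tc(\sigma_s,u_s)ds+\phi(\sigma_T)\Big|\F_t\Big].$$

\begin{pr}\label{bellman}
If a diffusive strategy is optimal, then $J_t\leq V(\tau,\rho_t)$ almost surely for each $t<T$.
\end{pr}

\begin{pf}
By (\ref{cont}) and the identity $\E|g_s\psi|^2=|\psi|^2$, the costs of all strategies are equicontinuous in the initial state. Suppose the inequality fails. There are then an event in $\F_t$ of positive probability, on which $\rho_t$ lies in a small ball, and a single strategy of horizon $\tau$ whose cost from $\rho_t$ is less than $J_t$ on that event. On that event, continue after time $t$ with an independent copy of this strategy. The total cost decreases, which is a contradiction.
\end{pf}

We shall use (\ref{LD}) and Proposition \ref{bellman} only for rational $\eta$ and along a fixed sequence $t\uparrow T$. They then hold simultaneously outside one null set.

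\subsection{The Effect of a Few Clicks}

Fix a constant control, write $G$ for $G(u)$, and put $C(s)=e^{-sG}Ce^{sG}$. Let $\G$ be the subgroup of $GL_d(\CC)$ generated by the invertible matrices $a+bC(s)$, with $a,b\in\CC$ and $s\in\RR$. It is normalized by every $e^{tG}$.

\begin{lem}\label{group}
The group $\G$ is a connected algebraic subgroup of $GL_d(\CC)$, and the following hold.
\begin{enumerate}
\item There is an integer $\nu$ such that, for every $\tau>0$, each element of $\G$ can be written
$$(a_\nu+b_\nu C(s_\nu))\cdots(a_1+b_1C(s_1))\quad\text{with}\quad0<s_1<\dots<s_\nu<\tau .$$
\item For a diffusive strategy with this constant control, $e^{-tG}g_t\in\G$ almost surely.
\end{enumerate}
\end{lem}

\begin{pf}
We use two facts from \cite[7.4 and 7.5]{Hum}. First, a group generated by images $Y_s$ of irreducible varieties, each containing the identity, is closed and connected, and is a finite product of sets $Y_s^{\pm1}$. Second, a connected algebraic group is the product of any two of its dense open subsets.

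The inverse of $a+bC(s)$ is a polynomial in $C(s)$, hence a product of invertible linear factors. So there are $m$ and $s\in\RR^m$ for which
$$\Phi_s(a,b)=(a_m+b_mC(s_m))\cdots(a_1+b_1C(s_1))$$
takes every value in $\G$. At some point $(a,b)$, a minor of order $\dim\G$ of its differential is nonzero. This minor is analytic in $s$, so it is nonzero for a dense set of $s\in\RR^m$. For each such $s$, the image of $\Phi_s$ contains a dense open subset of $\G$. Choose one increasing $s$ in $(0,\tau/2)$ and another in $(\tau/2,\tau)$. The second fact gives the first assertion, with $\nu=2m$.

The process $k_t=e^{-tG}g_t$ solves $dk_t=C(t)k_t\,dZ_t$. It is a limit in probability of Euler products of factors $I+C(t_j)(Z_{t_{j+1}}-Z_{t_j})$, which lie in the closure of $\G$. Since $k_t$ is invertible, it lies in $\G$.
\end{pf}

We write $x_-=\max(-x,0)$. The next bound should be compared with (\ref{LD}).

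\begin{pr}\label{clicks}
Let $K$ be self-adjoint, and let $\rho_*\in\mathcal S$ satisfy $\Tr[K\gamma\rho_*\gamma^\star]<0$ for some $\gamma\in\G$. There are a strategy with the given constant control and an integer $k\geq1$ such that
$$\E\big[\Tr[K\sigma_\tau]_-\big]\geq\tau^k$$
for all small $\tau>0$ and all initial states in a neighborhood of $\rho_*$.
\end{pr}

\begin{pf}
Let $Z$ be the compound Poisson process of rate $1$ whose jumps have density $\frac2\pi(1+|z|^2)^{-3}$ on $\CC$. This law is centered and has variance $1$. If $\Psi(\lambda a,\lambda b)=|\lambda|^2\Psi(a,b)$, the mean of $\Psi(1,z)$ is twice the mean of $\Psi$ on the unit sphere $S^3\subset\CC^2$.

Let $D=\{0\leq s_1\leq\dots\leq s_\nu\leq1\}\times(S^3)^\nu$. On $D$, put
$$\Gamma=e^{\tau G}(a_\nu+b_\nu C(\tau s_\nu))\cdots(a_1+b_1C(\tau s_1)),\qquad f_{\tau,\rho}=\Tr[K\Gamma\rho\Gamma^\star]_- .$$
Keeping only the paths with exactly $\nu$ jumps, we find
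\begin{equation}\label{low}
\E\big[\Tr[K\sigma_\tau]_-\big]\geq e^{-\tau}(2\tau)^\nu\int_Df_{\tau,\rho}.
\end{equation}

Choose $\tau_0>0$ and a closed ball $B$ of $\mathcal S$ around $\rho_*$ such that $\Tr[Ke^{\tau G}\gamma\rho\gamma^\star e^{\tau G^\star}]<0$ on $[0,\tau_0]\times B$. The function $m(\tau,\rho)=\max_Df_{\tau,\rho}$ is continuous and subanalytic on this compact set. It is positive for $\tau>0$, because by Lemma \ref{group} the matrix $\Gamma$ can be a nonzero multiple of $e^{\tau G}\gamma$.

The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} states that if $f_1,f_2$ are continuous subanalytic functions on a compact set and $f_2$ vanishes wherever $f_1$ does, then $|f_1|\geq\kappa|f_2|^r$ for some $\kappa,r>0$. Thus $m(\tau,\rho)\geq\kappa\tau^r$. The functions $f_{\tau,\rho}$ are uniformly Lipschitz on $D$, which has dimension $4\nu$. Their integral is therefore at least a constant times $m^{4\nu+1}$. We conclude by (\ref{low}).
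\end{pf}

\subsection{Sets Reached with Certainty}

If a diffusion ends in a given set with probability one, its noise must become tangent to that set. This principle is familiar from stochastic target problems \cite{ST}. We need an algebraic version of it.

Fix a diffusive strategy. Let $\Sigma$ be the Zariski closure of the support of the law of $\sigma_T$, in the real space of self-adjoint matrices. Let $P_1,\dots,P_r$ generate the ideal of polynomials vanishing on $\Sigma$. For $\zeta\in\CC=\RR^2$, put
$$X_\zeta\sigma=\zeta C\sigma+\bar\zeta\sigma C^\star,\qquad p_\sigma(\zeta)=\sum_j\big(DP_j(\sigma)[X_\zeta\sigma]\big)^2 .$$
Let $\alpha_s\,ds$ be the bracket matrix of $(\mathrm{Re}\,Z,\mathrm{Im}\,Z)$. The matrix $\alpha_s$ is positive and has trace $1$. So for a quadratic form $q$ on $\RR^2$, the trace pairing satisfies $\langle\alpha_s,q\rangle\geq\min_{|\zeta|=1}q(\zeta)$.

\begin{pr}\label{tangent}
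The following hold.
\begin{enumerate}
\item We have $\E\int_{T-\tau}^T\langle\alpha_s,p_{\sigma_s}\rangle ds=O(\tau^2)$. For every $\sigma\in\Sigma$, the form $p_\sigma$ vanishes at some unit $\zeta$.
\item Let $\mathcal R$ be a semialgebraic set of pairs $(\sigma,\zeta)$ with $\sigma\in\Sigma$, $|\zeta|=1$ and $p_\sigma(\zeta)=0$. Suppose its projection contains a nonempty Zariski open subset $\Sigma'$ of $\Sigma$. Then there are $\sigma_*\in\Sigma'$ and an analytic arc $z(s)$ in $\CC$, with $z(0)=0$ and $|z'|=1$, such that
$$\big(e^{z(s)C}\sigma_*e^{\bar z(s)C^\star},\,z'(s)\big)\in\mathcal R\quad\text{for all small }s.$$
\end{enumerate}
\end{pr}

\begin{pf}
By It\^o's formula, $P_j(\sigma_s)$ is the sum of a martingale $M^j$ and of the time integral of a process bounded in $L^2$. Since $P_j(\sigma_T)=0$, conditioning shows that $P_j(\sigma_{T-\tau})$ is $O(\tau)$ in $L^2$. The same then holds for $M^j_T-M^j_{T-\tau}$. Summing the squares gives the estimate.

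Divide by $\tau$ and let $\tau\to0$. We get $\min_{|\zeta|=1}p_{\sigma_T}(\zeta)=0$ almost surely. The polynomial $\det p_\sigma$ thus vanishes on the support, hence on $\Sigma$.

For the second part we use standard real algebraic geometry \cite{BCR}. The set $\Sigma'$ contains a nonsingular point of an irreducible component of $\Sigma$ that lies on no other component. Near this point, $\Sigma$ is an analytic manifold with tangent space $\bigcap_j\ker DP_j$. Choose a semialgebraic section $\zeta(\sigma)$ of $\mathcal R$. It is analytic on a nonempty open part of the manifold, and there the vector field $X_{\zeta(\sigma)}\sigma$ is tangent to $\Sigma$. An integral curve $\sigma(s)$ has the required form, with $z'(s)=\zeta(\sigma(s))$.
\end{pf}

\section{The Strict Advantage of Counting}

We now prove the three strict inequalities, and apply them to coherent states and to a laser-driven atom.

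\subsection{Decision Problems}

Here there is no Hamiltonian control and no running cost. At time $T$ one takes a decision $j$ from a finite set, and pays the expectation of a self-adjoint operator $M_j$. Thus
$$\phi(\rho)=\min_j\Tr[M_j\rho].$$
This covers Bayesian tests between finitely many initial states or finitely many dynamics, by taking block diagonal matrices. Without measurement, the best cost is
$$V^0(T,\rho)=\min_j\Tr[M_je^{TL}(\rho)],$$
and $V^P\leq V^D\leq V^0$.

\begin{thm}\label{decision}
For every $H$ and $C$, every finite family $(M_j)$, every state $\rho$ and every $T>0$, either $V^P<V^D$ or $V^P=V^D=V^0$.
\end{thm}

\begin{pf}
Suppose that a diffusive strategy is optimal. Choose a minimal set of decisions over which the minimum defining $\phi(\sigma_T)$ is almost surely attained, and discard the others. The cost of our strategy is unchanged and no other cost decreases, so it remains optimal. If a single decision $j$ is left, the original optimal cost is $\Tr[M_je^{TL}(\rho)]\geq V^0$, and we are done.

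Otherwise, call two of the remaining decisions $1$ and $2$. By minimality, each of them is the unique minimizer with positive probability. By Lemma \ref{group}, outside a null set any two values of $g_T$ differ by a left factor in $e^{TG}\G e^{-TG}=\G$. Consider a path on which $1$ is the unique minimizer, and put $K=M_2-M_1$. There is then $\gamma\in\G$ with $\Tr[K\gamma\rho_T\gamma^\star]<0$.

We have $\phi(\sigma)\leq\Tr[M_1\sigma]-\Tr[K\sigma]_-$, and $\rho_t\to\rho_T$. So Proposition \ref{clicks} gives, for $t$ close to $T$,
$$V(\tau,\rho_t)\leq\Tr[M_1e^{\tau L}(\rho_t)]-\tau^k .$$
On the other hand, for such $t$ the function $\phi$ equals $\Tr[M_1\,\cdot\,]$ on a ball of fixed radius around $\rho_t$. By (\ref{LD}),
$$J_t\geq\Tr[M_1e^{\tau L}(\rho_t)]-O(e^{-\kappa/\tau}).$$
For small $\tau$ these two bounds contradict Proposition \ref{bellman}.
\end{pf}

\begin{cor}
Consider two or more distinct coherent states of one mode, finite in number, with positive prior probabilities. Some adaptive receiver made of beam splitters, local oscillators and photon counters has a strictly smaller error probability than the best adaptive homodyne or heterodyne receiver.
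\end{cor}

\begin{pf}
Write the amplitudes as $\lambda_j\sqrt T$. Take $H=0$, $C=\mathrm{diag}(\lambda_j)$ and $M_j=I-|j\rangle\langle j|$, and let $\rho$ be the diagonal matrix of priors. Then $\rho_t$ is the posterior distribution, and the cost is the error probability. Choose a homodyne phase $\zeta$ for which the numbers $\mathrm{Re}(\zeta\lambda_j)$ are distinct. Large positive and large negative records lead to different decisions, so $V^D<V^0$. Theorem \ref{decision} gives $V^P<V^D$.
\end{pf}

\subsection{Bounded Hamiltonian Feedback}

We now take $U=[-1,1]$ and
$$H(u)=H_0+uH_1,\qquad c(\rho,u)=\Tr[R\rho],\qquad\phi(\rho)=\Tr[M\rho],$$
with $R$ and $M$ self-adjoint. The effect of the control on the terminal cost is given by $K=i[H_1,M]$. We make three assumptions.
\begin{enumerate}
\item[(A1)] For $u=1$ and for $u=-1$, the matrices $C$ and $G(u)$ have no common invariant subspace other than $0$ and $\CC^d$.
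\item[(A2)] We have $\langle e,Ke\rangle\neq0$ for every eigenvector $e$ of $C$.
\item[(A3)] Either $d=2$, or the eigenvalues $\lambda_1,\dots,\lambda_d$ of $C$ have the following properties. The differences $\lambda_i-\lambda_1$, $i\geq2$, are linearly independent over $\mathbb Q$. No three eigenvalues are collinear. The distances $|\lambda_i-\lambda_j|$, $i<j$, are distinct.
\end{enumerate}
These hold for Lebesgue almost every $(C,H_0,H_1,M)$.

\begin{thm}\label{feedback}
Under (A1), (A2) and (A3), we have $V^P(T,\rho)<V^D(T,\rho)$ for every $R$, every $T>0$ and every state $\rho$.
\end{thm}

By (A1), $C$ is not scalar. So either $C$ has distinct eigenvalues, or $d=2$ and $C=\lambda+C_0$ with $C_0$ nonzero and nilpotent. We begin with two lemmas.

\begin{lem}\label{full}
For $u=\pm1$, the group $\G$ is $GL_d(\CC)$.
\end{lem}

\begin{pf}
The Lie algebra of $\G$ contains $I$ and all the $C(s)$, hence also $[C,G]$. Suppose that $C$ has distinct eigenvalues, and work in a basis of eigenvectors. The group contains every invertible polynomial in $C$, that is, the diagonal torus. Decomposing $[C,G]$ under this torus shows that the Lie algebra contains the matrix unit $E_{ij}$ whenever $G_{ij}\neq0$. By (A1), the directed graph of these pairs is strongly connected. Commutators along its paths give all the $E_{ij}$.

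In the remaining case, (A1) shows that the kernel of $e^{-sG}C_0e^{sG}$ varies with $s$. Two nonzero nilpotent matrices with different kernels generate $\mathfrak{sl}_2$.
\end{pf}

For self-adjoint $\sigma$, put $F_\sigma(z)=\Tr[Ke^{zC}\sigma e^{\bar zC^\star}]$.

\begin{lem}\label{exp}
If $\sigma$ is positive and nonzero, then $F_\sigma$ is not identically zero. If $\sigma$ is self-adjoint, and $F_\sigma$ and $\partial_zF_\sigma$ vanish on a nonconstant analytic arc through $0$, then $F_\sigma$ is identically zero.
\end{lem}

\begin{pf}
Suppose first that $C=\lambda+C_0$. Then
$$F_\sigma(z)=|e^{\lambda z}|^2\big(n_0+2\mathrm{Re}(n_1z)+n_2|z|^2\big),\qquad n_0=\Tr[K\sigma],\quad n_2=\Tr[KC_0\sigma C_0^\star].$$
For positive nonzero $\sigma$, either $C_0\sigma C_0^\star$ or $\sigma$ is a positive multiple of the projector on $\ker C_0$. So (A2) gives the first assertion. On the arc we have $n_1+n_2\bar z=0$, which forces $n_1=n_2=0$ and then $n_0=0$.

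Now let $C=\sum_i\lambda_i\Pi_i$, with spectral idempotents $\Pi_i$ of rank one. Then
$$F_\sigma(z)=\sum_{i,j}Q_{ij}e^{\lambda_iz+\bar\lambda_j\bar z},\qquad Q_{ij}=\Tr[K\Pi_i\sigma\Pi_j^\star],$$
and $Q$ is self-adjoint. For positive nonzero $\sigma$, some $\Pi_i\sigma\Pi_i^\star$ is nonzero, and then $Q_{ii}\neq0$ by (A2). This proves the first assertion. For the second, we show that $Q=0$.

\textit{The arc lies in a line $\RR\zeta$.} Group the pairs $(i,j)$ according to the frequency $\zeta\lambda_i+\bar\zeta\bar\lambda_j$. In each class we have
\begin{equation}\label{class}
\sum Q_{ij}=0,\qquad\sum\lambda_iQ_{ij}=0 .
\end{equation}
If $(i,j)$ and $(k,l)$ are distinct pairs in one class, then $|\lambda_i-\lambda_k|=|\lambda_j-\lambda_l|\neq0$. Hence $i\neq k$ and $\{i,k\}=\{j,l\}$. The two pairs are therefore both diagonal, or transposes of each other. Three diagonal pairs in one class would give three collinear eigenvalues. So each class has at most two pairs, with different first indices, and (\ref{class}) gives $Q=0$.

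\textit{The arc lies in no line.} The power series $z(s)$ and $\bar z(s)$ are then linearly independent over $\CC$. Ax's theorem \cite{Ax} states that if $w_1,\dots,w_m\in s\CC[[s]]$ are linearly independent over $\mathbb Q$, then $\CC(w_1,\dots,w_m,e^{w_1},\dots,e^{w_m})$ has transcendence degree at least $m+1$ over $\CC$. Apply it to the $2d-2$ series $(\lambda_i-\lambda_1)z$ and $(\bar\lambda_j-\bar\lambda_1)\bar z$, with $i,j\geq2$. These series generate a field of transcendence degree at most $2$. So their exponentials $x_i,y_j$ have transcendence degree at least $2d-3$. The prime ideal of polynomial relations among the $x_i,y_j$ has height at most one, and is therefore principal. With $x_1=y_1=1$, it contains
$$B=\sum Q_{ij}x_iy_j\qquad\text{and}\qquad B'=\sum\lambda_iQ_{ij}x_iy_j .$$

Suppose that $Q$ has rank at least $2$. Then $B$ has degree one in $x$ and in $y$, and it is irreducible, since a factorization would separate $x$ from $y$. Hence $B$ generates the ideal, and $B'=\mu B$ for a constant $\mu$. Thus $(\lambda_i-\mu)Q_{ij}=0$, so $Q$ has only one nonzero row. This is a contradiction. If $Q$ has rank $1$, then $F_\sigma=\pm|\sum_iq_ie^{\lambda_iz}|^2$ with $q\neq0$, and its zeros are isolated. So $Q=0$.
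\end{pf}

\noindent\textbf{Proof of Theorem \ref{feedback}:}
For a constant $v\in U$, let $M^v_s$ solve $\partial_sM^v_s=L_v^\star(M^v_s)+R$ with $M^v_0=M$. Put $K^v_s=i[H_1,M^v_s]=K+O(s)$. By It\^o's formula, any strategy with horizon $\tau$ and initial state $\rho$ has cost
\begin{equation}\label{duh}
\Tr[M^v_\tau\rho]+\E\int_0^\tau(u_s-v)\Tr[K^v_{\tau-s}\sigma_s]\,ds .
\end{equation}
The same formula holds conditionally for $J_t$. Suppose that a diffusive strategy is optimal.

\textit{Step 1: $\Tr[K\sigma_T]=0$ almost surely.} Consider a path with $\Tr[K\rho_T]>0$, and take $v=-1$. For $t$ close to $T$, the integrand in (\ref{duh}) is nonnegative as long as the state stays within a fixed distance of $\rho_t$. By (\ref{LD}),
$$J_t\geq\Tr[M^v_\tau\rho_t]-O(e^{-\kappa/\tau}).$$

The matrix $K$ is nonzero and traceless, so it has a negative eigenvalue. By Lemma \ref{full}, Proposition \ref{clicks} applies at $\rho_*=\rho_T$. Start from $\rho_t$ and use its strategy, with $u=-1$, until time $\tau-\delta$, where $\delta=\tau^{k+1}$. Then switch to $u=1$ if $\Tr[K\sigma_{\tau-\delta}]<0$. By (\ref{duh}), for small $\tau$,
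$$V(\tau,\rho_t)\leq\Tr[M^v_\tau\rho_t]-2\delta(\tau-\delta)^k+O(\delta^2)\leq\Tr[M^v_\tau\rho_t]-\tau^{2k+1}.$$
This contradicts Proposition \ref{bellman}. The case $\Tr[K\rho_T]<0$ is symmetric.

\textit{Step 2: $\Tr[KC\sigma_T]=0$ almost surely.} Conditioning the identity of Step 1 on $\F_s$ gives $\Tr[K\rho_s]=O(T-s)$, with a deterministic constant. So (\ref{duh}) with $v=0$ gives
$$J_t\geq\Tr[M^0_\tau\rho_t]-O(\tau^2).$$

Put $b=\Tr[KC\rho_t]$, and choose a unit $\zeta$ with $\zeta b=|b|$. Start from $\rho_t$ with $Z=\zeta W$, where $W$ is a Brownian motion, and take $u=0$ until time $\tau/2$. Then
$$\Tr[K\sigma_{\tau/2}]=\Tr[K\rho_t]+2|b|W_{\tau/2}+O(\tau)\quad\text{in }L^2 .$$
For the second half of the interval take $u=-\mathrm{sign}\,\Tr[K\sigma_{\tau/2}]$. By (\ref{duh}),
$$V(\tau,\rho_t)\leq\Tr[M^0_\tau\rho_t]-\pi^{-1/2}|b|\tau^{3/2}+O(\tau^2).$$
Proposition \ref{bellman} now gives $b=O(\sqrt\tau)$. Let $t\uparrow T$.

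\textit{Step 3.} Both $\Tr[K\sigma]$ and $\Tr[KC\sigma]$ vanish on $\Sigma$. The set $\Sigma'=\{\sigma\in\Sigma:F_\sigma\not\equiv0\}$ is Zariski open, and it is nonempty by Lemma \ref{exp}. Apply Proposition \ref{tangent}, taking for $\mathcal R$ all pairs with $\sigma\in\Sigma$, $|\zeta|=1$ and $p_\sigma(\zeta)=0$. We obtain $\sigma_*\in\Sigma'$ and an arc on which $F_{\sigma_*}$ and $\partial_zF_{\sigma_*}$ both vanish. This contradicts Lemma \ref{exp}.\hspace{\stretch{1}}$\square$

\medskip
\noindent\textbf{Example}: Consider a two-level atom with ground state $\Omega$, excited state $X$ and $C=|\Omega\rangle\langle X|$. Let $H_0$ be diagonal, and let the laser act through $H_1=i\varepsilon(C^\star-C)$ with $\varepsilon>0$. To prepare $\psi=\cos\theta\,\Omega+\sin\theta\,X$, take $M=I-|\psi\rangle\langle\psi|$. Then (A1) holds, and $\langle\Omega,K\Omega\rangle=-\varepsilon\sin2\theta$. So for $0<\theta<\pi/2$, counting reaches a strictly higher mean fidelity than the best diffusive feedback. This holds for every laser strength, horizon and initial state.

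\medskip
\noindent\textbf{Remark}: Assumption (A2) cannot simply be removed. In this example, take $\theta=0$ and start from $\Omega$. Then $u=0$ gives fidelity $1$ with any detector.

\subsection{Nonlinear Costs}

We return to general $U$, $H$ and $c$. Let $\mathcal P_n$ be the space of real polynomials of degree at most $n$ on the self-adjoint matrices of trace $1$. Let $\mathcal N$ be the set of such matrices $\rho$ with $\Theta_\zeta(\rho)=0$ for some unit $\zeta$. Outside $\mathcal N$, the vectors $\Theta_\zeta(\rho)$ and $\Theta_{i\zeta}(\rho)$ are linearly independent.

\begin{thm}\label{smooth}
Let $n\geq d^2+2$. There is a proper algebraic subset $\mathcal Z$ of $\mathcal P_n$, depending only on $C$ and $n$, with the following property. For $\phi\in\mathcal P_n\setminus\mathcal Z$ and for all $U$, $H$, $c$, $T$ and $\rho$, a diffusive strategy can be optimal only if $\rho_T\in\mathcal N$ almost surely.

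In particular, for such $\phi$ we have $V^P(T,\rho)<V^D(T,\rho)$ whenever $\rho$ is invertible and $C$ is either non-diagonalizable or has non-collinear eigenvalues.
\end{thm}

\begin{pf}
Extend $\phi$ by homogeneity to self-adjoint $\sigma$ with nonzero trace. Put
$$f_\sigma(z)=\phi\big((I+zC)\sigma(I+zC)^\star\big).$$
Its real derivatives at $z=0$ define three forms on $\CC=\RR^2$:
$$q_\sigma(\zeta)=\tfrac12f_\sigma''[\zeta,\zeta],\qquad\mathcal A_\sigma(\zeta)=f_\sigma''[\zeta,i\zeta],\qquad\mathcal B_\sigma(\zeta)=f_\sigma'''[\zeta,\zeta,\zeta].$$
Suppose that a diffusive strategy is optimal, and that $\rho_T\notin\mathcal N$ with positive probability.

\textit{Step 1: conditions at the horizon.} For positive nonzero $\sigma$, let
$$\ell(\sigma)=\min_u\big\{c(\sigma,u)+D\phi(\sigma)[G(u)\sigma+\sigma G(u)^\star]\big\},\qquad
k(\sigma)=\inf_z\frac{f_\sigma(z)-f_\sigma(0)-f_\sigma'[z]}{|z|^2}.$$
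The infimum is over $z\neq0$ with $I+zC$ invertible. Letting $z\to0$ shows that $k(\sigma)\leq q_\sigma(\zeta)$ for every unit $\zeta$.

Use a constant control and jumps $z$ at rate $|z|^{-2}$. It\^o's formula shows that the quotient $(V(\tau,\sigma')-\phi(\sigma'))/\tau$ is bounded above by a constant times $\Tr[\sigma']$. It also shows that its upper limit, as $\tau\to0$ and $\sigma'\to\sigma$, is at most $\ell(\sigma)+k(\sigma)$. For the optimal diffusive strategy, It\^o's formula and Proposition \ref{bellman} give
$$\E\int_{T-\tau}^T\big(\ell(\sigma_s)+\langle\alpha_s,q_{\sigma_s}\rangle\big)ds\leq\E\big[V(\tau,\sigma_{T-\tau})-\phi(\sigma_{T-\tau})\big].$$
Add the estimate of Proposition \ref{tangent}, divide by $\tau$, and apply Fatou's lemma. We obtain
$$\E\min_{|\zeta|=1}(q_{\sigma_T}+p_{\sigma_T})(\zeta)\leq\E\,k(\sigma_T).$$

Hence, almost surely, some unit $\zeta$ satisfies $p_\sigma(\zeta)=0$ and $q_\sigma(\zeta)=k(\sigma)$ at $\sigma=\sigma_T$. This $\zeta$ minimizes $q_\sigma$ on the circle, so $\mathcal A_\sigma(\zeta)=0$. Moreover
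$$f_\sigma(s\zeta)-f_\sigma(0)-sf'_\sigma[\zeta]-s^2q_\sigma(\zeta)\geq0$$
for small $s$ of both signs, so $\mathcal B_\sigma(\zeta)=0$.

\textit{Step 2: an arc on which they hold.} Consider the binary forms $DP_j(\sigma)[X_\zeta\sigma]$, $\mathcal A_\sigma$ and $\mathcal B_\sigma$. The existence of a common complex projective zero is an algebraic condition on their coefficients. These coefficients are polynomial in $\sigma$ and $1/\Tr[\sigma]$. So the condition holds at every $\sigma\in\Sigma$ with nonzero trace.

There is then a real common zero. This is clear if one of the linear forms is nonzero. If $\mathcal A_\sigma\neq0$, both of its zeros are real, since $\mathcal A_\sigma(i\zeta)=-\mathcal A_\sigma(\zeta)$. Otherwise only the cubic form is left, and it has a real zero.

Let $\mathcal R$ be the set of pairs formed by such a $\sigma$ and a unit common zero. Let $\Sigma'$ be the set of $\sigma\in\Sigma$ with $\Tr[\sigma]\neq0$ and $\sigma/\Tr[\sigma]\notin\mathcal N$. Proposition \ref{tangent} gives $\sigma_*$, which we rescale to trace $1$, and an arc with $z'(s)=e^{i\theta(s)}$ such that
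\begin{equation}\label{arc}
\mathcal A_{\sigma(s)}(z'(s))=\mathcal B_{\sigma(s)}(z'(s))=0,\qquad\sigma(s)=e^{z(s)C}\sigma_*e^{\bar z(s)C^\star}.
\end{equation}

\textit{Step 3: a count of dimensions.} Differentiate both equations (\ref{arc}) $j$ times at $s=0$, for $0\leq j<d^2$. We get $2d^2$ linear equations on $\phi$. They depend polynomially on $\sigma_*$, on $\zeta=z'(0)$ and on $\theta'(0),\dots,\theta^{(d^2-1)}(0)$. These are $2d^2-1$ real parameters.

Each equation is a differential operator applied to $\phi$ at $\sigma_*$. Write $\partial_1$ and $\partial_2$ for the derivatives along $\Theta_\zeta(\sigma_*)$ and $\Theta_{i\zeta}(\sigma_*)$, which are independent directions. The principal parts of these operators are
$$\partial_1^{\,j+1}\partial_2\qquad\text{and}\qquad\partial_1^{\,j+3}.$$
They are distinct monomials of order at most $d^2+2\leq n$. So the $2d^2$ equations are linearly independent on $\mathcal P_n$, for every value of the parameters.

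The polynomials $\phi$ that satisfy them for some value of the parameters form a semialgebraic set of dimension at most $\dim\mathcal P_n-1$. This set depends only on $C$ and $n$. We take for $\mathcal Z$ its Zariski closure, which proves the first assertion.

Finally, if $\rho$ is invertible then so is $\rho_T$. If $\rho_T\in\mathcal N$, there are a unit $\zeta$ and a real $\mu$ such that $\rho_T^{-1/2}(\zeta C-\mu)\rho_T^{1/2}$ is skew-adjoint. Then $C$ is diagonalizable and its eigenvalues are collinear.
\end{pf}

\noindent\textbf{Remark}: Some exceptional set is needed. With no control, no running cost and an affine $\phi$, all detectors have the same cost. The condition on $C$ holds for the two-level atom above, and for almost every $C$ when $d\geq3$.

\medskip
\noindent\textbf{Remark}: All three proofs improve a diffusive strategy close to the horizon. They give no numerical bound on $V^D-V^P$, and they do not exclude that an optimal strategy diffuses at earlier times. Infinite horizons and imperfect detectors are not covered.

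\end{document}
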